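# Quantifying Worker Reliability Under Arbitrary Task Selection: Feedback Rating with Near-Optimal Absolute Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Crowdsensing workers choose their own tasks, so feedback ratings confound skill with task difficulty. This paper determines, up to logarithmic factors, what this costs. There are $m$ workers and $n$ tasks. A worker's reliability on a task is an unknown monotone function of her unknown skill and its unknown difficulty. Task selection is arbitrary and adaptive, ratings are pulled toward the displayed score, and some ratings are forged. We give a deterministic polynomial-time rule that scores each submission before it is rated. Suppose ratings respond to true quality with a sensitivity between two positive constants, and no worker repeats a task. Then the mean absolute error over $T$ ratings, at most $L$ of them forged, is $\tilde O(\sqrt{(m+n)/T}+L/T)$ with high probability. Up to logarithms, this is optimal even for a known linear reliability function and tasks served in rotation. We also quantify the cost of repetition. Let $m=n$, $L=0$, and let each worker take each task at most $r$ times. For small $\epsilon\ge 1/n$, mean absolute error of order $\epsilon$ takes $\tilde\Theta(\epsilon^{-2}\min\{\sqrt r,1/\epsilon\})$ ratings per worker, whenever the repetition limit permits that many.

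**Index Terms**—Crowdsensing, worker reliability, feedback rating, self-selection, permutation-based models, defensive forecasting

## 1 Introduction

A crowdsensing platform needs to know how much to trust the data that its workers submit. Xie and Lui [1] proposed to learn this from feedback ratings. In their model, a worker of skill $s$ has reliability $f(s,v)$ on tasks of skill requirement $v$, where $f$ is monotone and unknown. Publishing a score creates two feedback loops: workers change the tasks they select, and requesters shift their ratings toward the score. Xie and Lui proved that suitable weighted averages converge despite both loops and finitely many forged ratings. They bounded the speed when all behaviors are linear.

That analysis follows one worker. It assumes that her choice of difficulty is a fixed monotone function of her score, and it estimates her reliability at the difficulty where she settles. A requester, however, needs her reliability on the task at hand, and the operator cannot control how she chooses.

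**Example 1 (Self-selection).** Let $f(s,v)=(1+s-v)/2$ and let ratings be unbiased. A worker of skill 0.4 who selects tasks of difficulty 0.1 averages 0.65. A worker of skill 0.6 who selects tasks of difficulty 0.9 averages 0.35. Yet the second worker is better on every task.

When $f$ is known, one can fit a skill for each worker and a difficulty for each task. When $f$ is unknown, there seems to be much more to learn.

**Example 2 (Unknown reliability function).** To score a worker within $\epsilon$, it is natural to find the difficulty at which her reliability crosses each of the levels $\epsilon,2\epsilon,\dots,1$. She may concentrate her work near these crossings. Each takes about $\epsilon^{-2}$ ratings to resolve, which suggests $\epsilon^{-3}$ ratings per worker.

The optimal polynomial-time estimators for such monotone models rely on uniformly sampled worker–task pairs [5], [6], [7]. For arbitrary selection, the best bounds we can extract from published efficient methods grow as $\epsilon^{-4}$ or $\epsilon^{-3}$ (Section 5). We ask: *(1) Can reliability be revealed without any model of task selection? (2) How many ratings does this take? (3) Can an efficient rule attain that number under biased and forged ratings?* Our contributions are:

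- We design a polynomial-time *portfolio rule* whose only parameters are $m$, $n$ and the horizon. Suppose reliability is monotone, rating sensitivity lies between two positive constants, no rating is forged, and no worker repeats a task. Then $\tilde O((m+n)/\epsilon^2)$ ratings give mean absolute error $\epsilon$ under every selection behavior. Thus self-selection and ignorance of $f$ together cost only logarithmic factors.
- We bound the joint effect of repeated tasks, rating bias and forged ratings, and we prove a lower bound for all rules. The bounds match up to logarithms when requesters' sensitivities are within a constant factor of each other and $\epsilon$ is small relative to them. With repeated tasks, matching also needs $\epsilon\ge1/\max\{m,n\}$. In particular, the $\epsilon^{-3}$ count of Example 2 is correct only under heavy repetition.
- We convert the scores, in polynomial time, into one ranking of all workers. Its loss on workers who share tasks is within logarithmic factors of the score error.

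Section 2 gives the model. Section 3 gives the rule and the main theorems, and Section 4 gives applications. Section 5 reviews related work and Section 6 concludes. All proofs are in the Appendix.

## 2 System Model

We keep the ingredients of [1], but we model the whole platform and place no behavioral assumption on workers.

### 2.1 The Baseline Model

**Worker reliability.** Worker $w\in[m]$ has skill $s_w$ and task $j\in[n]$ has difficulty $v_j$. A task, such as measuring air quality at one site, can be served by many workers. The reliability of $w$ on $j$ is the expected quality of her data,

$$\theta(w,j)\triangleq f(s_w,v_j)\in[0,1].$$

**Assumption 1.** *The function $f$ is non-decreasing in $s$ and non-increasing in $v$.*

The skills, the difficulties, their orders and $f$ are fixed and unknown. No continuity is assumed. The model is symmetric in workers and tasks, so we take $2\le m\le n$. If workers outnumber tasks, exchange their roles in Section 3.

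**Reliability estimation.** In each round $t=1,\dots,T$, a worker $w_t$ takes a task $j_t$. The operator displays a score $\Theta_t\in[0,1]$ and then receives a rating $R_t\in[0,1]$. With $\theta_t\triangleq\theta(w_t,j_t)$, we measure accuracy by

$$\mathrm{Err}\triangleq\frac1T\sum_{t=1}^T|\Theta_t-\theta_t|.$$

### 2.2 Workers' Task Selection Behavior Model

The pair $(w_t,j_t)$ may depend arbitrarily on the history, the true parameters and the operator's rule. This includes the cognitive bias of [1], strategic choice and collusion. Let $r$ be an upper bound on the number of times any one pair occurs. The case $r=1$ means that no worker repeats a task, and $r=T$ is no restriction.

### 2.3 Requesters' Rating Behavior Model

Let $R_t^\circ\in[0,1]$ be the honest rating, and let $\mathcal F_t$ contain everything that happens before it is drawn.

**Assumption 2.** *There are constants $b\in(0,1]$ and $\kappa\ge1$, and $\mathcal F_t$-measurable sensitivities $b_t\in[b,\kappa b]$, such that*

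$$\mathbb E[R_t^\circ\mid\mathcal F_t]=\Theta_t+b_t(\theta_t-\Theta_t).$$

The linear rating bias of strength $\eta$ in [1] is the case $b=1-\eta$, $\kappa=1$. By the mean value theorem, Assumption 2 also covers any bias function $q(\Theta,\theta)$ with $q(x,x)=x$ and $\partial q/\partial\theta\in[b,\kappa b]$. Different requesters may have different bias functions.

**Misbehaving ratings.** An attacker sees $R_t^\circ$ and may replace it by any value in $[0,1]$, in at most $L$ rounds. In the other rounds, $R_t=R_t^\circ$.

### 2.4 Technical Questions

The operator knows only $m$, $n$ and $T$. How small can it make $\mathrm{Err}$? Would knowledge of $b$, $r$ and $L$, or unlimited computation, help?

Throughout, $\Lambda\triangleq\lceil\log_2(2nT)\rceil$. The letters $C$ and $c$ denote positive absolute constants, a tilde hides powers of $\Lambda$, and $\mathbf e_i$ is a standard basis vector.

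## 3 Theoretical Analysis

The rule keeps the residuals $Y_t\triangleq R_t-\Theta_t$ nearly uncorrelated with a family of tests. We then show that inaccurate scores would correlate with one of these tests.

### 3.1 The Portfolio Rule

Let $\mathcal G=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. For a resolution $K\in\mathcal G$ and a level $k\in\{0,\dots,K\}$, define

$$\lambda_k(x)\triangleq\max\{0,1-|Kx-k|\},\qquad x\in[0,1].$$

These weights sum to one and satisfy $\sum_k\lambda_k(x)k/K=x$.

**Definition 1.** *The portfolio of worker $w$ at level $k$ before round $t$ is*

$$p_t^{w,k}\triangleq\frac{1}{W_t^{w,k}}\sum_{u<t:\,w_u=w}\lambda_k(\Theta_u)\,\mathbf e_{j_u},\qquad W_t^{w,k}\triangleq1+\sum_{u<t:\,w_u=w}\lambda_k(\Theta_u).$$

The portfolio records the tasks on which the worker was previously scored near $k/K$.

For each $K$, we describe round $t$ by the three *views* in Table 1. A view consists of an index $a_t\in[d_1]$ and a vector $c_t(x)\in\mathbb R^{d_2}$ that depends on a candidate score $x$. Each $c_t(x)$ is nonnegative, and its entries sum to at most one.

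**TABLE 1. The Three Views at Resolution $K$**

| View | $a_t$ | $c_t(x)$ | $d_1$ | $d_2$ |
|---|---|---|---|---|
| A | $j_t$ | $\sum_k\lambda_k(x)\,p_t^{w_t,k}$ | $n$ | $n$ |
| B | $w_t$ | $\sum_k\lambda_k(x)\,\mathbf e_k\otimes p_t^{w_t,k}$ | $m$ | $(K+1)n$ |
| C | $j_t$ | $\sum_k\lambda_k(x)\,\mathbf e_k\otimes\mathbf e_{w_t}$ | $n$ | $(K+1)m$ |

Let $X_t(x)$ be the block-diagonal matrix with one block

$$\alpha\begin{pmatrix}0&\mathbf e_{a_t}c_t(x)^\top\\ c_t(x)\mathbf e_{a_t}^\top&0\end{pmatrix}$$

for every resolution, every view and every step size $\alpha\in\{1/(2G):G\in\mathcal G\}$. It is symmetric, its operator norm is at most $1/2$, and its dimension is $D=O(nT\Lambda^2)$.

**The rule.** Start with $M_0=0$. In round $t$:

1. Form $F_t(x)=\operatorname{tr}[\exp(M_{t-1})X_t(x)]/\operatorname{tr}\exp(M_{t-1})$.
2. If $F_t(0)\le0$, display $\Theta_t=0$. Otherwise, if $F_t(1)\ge0$, display $\Theta_t=1$. Otherwise display the smallest zero of $F_t$.
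3. Receive $R_t$ and set $M_t=M_{t-1}+Y_tX_t-X_t^2$, where $X_t=X_t(\Theta_t)$.

The function $F_t$ is continuous and piecewise linear, with $O(T)$ known knots. It suffices to compute its values at the knots within $1/T$ and to use their interpolant in step 2. Hence the rule runs in time polynomial in $n$ and $T$. Since it is deterministic, the scores of all pairs can be published before the workers choose.

### 3.2 Implications From the Rule

Let $\ell\triangleq1+\ln D=O(\Lambda)$ and $c_t\triangleq c_t(\Theta_t)$. The first two lemmas hold for every sequence of pairs and ratings.

**Lemma 1.** *The portfolio rule satisfies $\sum_tY_tX_t\preceq\sum_tX_t^2+\ell\,\mathbf I$.*

Call a matrix *orderable* if some ordering of its rows makes every column non-decreasing.

**Lemma 2.** *Fix a resolution and a view. Let $S\in[1,T]$ satisfy $\sum_t\|c_t\|_2^2\le S$. Every orderable $Z\in[-1,1]^{d_1\times d_2}$ satisfies*

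$$\sum_tY_t\,(Zc_t)(a_t)\le4\ell\Lambda\sqrt{d_1T+d_2S+d_1d_2}.$$

Lemma 2 states that the rule passes the tests for all orderings at once, although it never searches for an ordering.

The next lemma is the central step. Let $\phi(x)\triangleq\operatorname{sgn}(x)\ln(1+|x|)$. For a threshold $\tau\in\{\frac12,\frac32,\dots,n+\frac12\}$ and $j,z\in[n]$, define

$$h_\tau(j,z)\triangleq\operatorname{sgn}(j-z)+8\kappa\Lambda\,[\phi(j-z)+\phi(z-\tau)].\tag{1}$$

**Lemma 3.** *Let $\Delta:[n]\to[-1,1]$ be non-decreasing, nonpositive below $\tau$ and nonnegative above $\tau$. For $t\le T$, take any $j_t\in[n]$, $\omega_t\in[0,1]$ and $b_t\in[b,\kappa b]$, and let $W_t=1+\sum_{u<t}\omega_u$. Then*

$$\sum_t\omega_tb_t\Delta(j_t)\sum_{u<t}\frac{\omega_u}{W_t}h_\tau(j_t,j_u)\ \ge\ b\sum_t\omega_t|\Delta(j_t)|-2\kappa b\Lambda^2.$$

To interpret Lemma 3, number the tasks from hardest to easiest, and let $\Delta(j)$ be the error made by giving one worker the score $k/K$ on task $j$. The obvious test for this error is $\operatorname{sgn}(j-\tau)$. It couples the current task with a threshold that depends on both the worker and the level, which causes the cost in Example 2.

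Lemma 3 states that averaging $h_\tau$ over the portfolio detects the error almost as well, in whatever order the tasks arrive. No term of (1) contains both $j$ and $\tau$. The terms containing $j$ form a test in view A, whose size does not grow with $K$. The term containing $\tau$ forms a test in view B. That view is large, but a portfolio spread over many tasks has a small Euclidean norm, so its $S$ in Lemma 2 is small.

### 3.3 Speed of Revealing Reliability

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, each pair occurs at most $r$ times, and at most $L$ ratings are forged. For every selection behavior and every $\delta\in(0,1)$, with probability at least $1-\delta$ the portfolio rule satisfies*

$$\mathrm{Err}\le C\kappa^2\Lambda^5\left[\sqrt{\frac{n+\ln(1/\delta)}{b^2T}}+\min\left\{\Big(\frac{mnr}{b^2T^2}\Big)^{1/4},\Big(\frac{m}{b^2T}\Big)^{1/3}\right\}+\frac{L}{bT}\right].$$

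For $r=1$, the middle term is at most the first. The last term shows that, for bounded $\kappa$, forging a fraction $p$ of the ratings adds $\tilde O(p/b)$ to the bound. To express the theorem as a number of ratings, define

$$N(\epsilon)\triangleq\frac{n}{b^2\epsilon^2}+\min\left\{\frac{\sqrt{mnr}}{b\epsilon^2},\frac{m}{b^2\epsilon^3}\right\}+\frac{L}{b\epsilon}.\tag{2}$$

**Corollary 1.** *Under the conditions of Theorem 1, if $T\ge C\kappa^6\Lambda^{15}N(\epsilon)$, then $\mathrm{Err}\le\epsilon$ with probability at least $1-e^{-n}$.*

### 3.4 Minimum Number of Ratings

**Theorem 2.** *Let $T\le mnr$ and $0<\epsilon\le b/4$. Suppose $r=1$ or $\epsilon\ge1/n$. Consider any rule, possibly randomized and with knowledge of $b,r,L$ and $\epsilon$. There is an instance satisfying the conditions of Theorem 1, with $b_t\equiv b$ and a selection sequence fixed in advance, on which*

$$\mathbb E[\mathrm{Err}]\ge c\,\epsilon\min\{1,N(\epsilon)/T\}.$$

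*For $r=1$, this holds even with the known function $f(s,v)=(1+s-v)/2$ and tasks served in rotation.*

The condition $T\le mnr$ only says that $T$ rounds are possible. For bounded $\kappa$ and $\epsilon$ in the stated range, Corollary 1 and Theorem 2 identify (2), up to logarithms, as the minimum number of ratings for error of order $\epsilon$.

For example, let $m=n$, $b=1$ and $L=0$. Then $N(\epsilon)/n$ is of order $\epsilon^{-2}\min\{\sqrt r,1/\epsilon\}$. It grows from $\epsilon^{-2}$ without repetition to $\epsilon^{-3}$ once $r\ge\epsilon^{-2}$.

## 4 Applications

### 4.1 Ranking Workers

An operator may want a single ranking of its workers. Let $\mathcal T_j$ be the set of rounds on task $j$. For a ranking $\pi$, define

$$\mathrm{Loss}(\pi)\triangleq\frac1T\sum_{j:\,\mathcal T_j\ne\emptyset}\frac1{|\mathcal T_j|}\sum_{t,u\in\mathcal T_j}(\theta_t-\theta_u)_+\,\mathbb 1\{\pi\text{ ranks }w_t\text{ below }w_u\}.$$

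Draw a random submission, and then a random submission to the same task. Keeping the one that $\pi$ prefers, instead of the better one, loses $2\,\mathrm{Loss}(\pi)$ in expected quality.

**Corollary 2.** *Under Assumption 1, one can compute from the selected pairs and displayed scores, in polynomial time, a ranking $\hat\pi$ with $\mathrm{Loss}(\hat\pi)\le C\Lambda^2\,\mathrm{Err}$.*

### 4.2 Pairwise Comparisons

Let $\theta(w,j)$ be the probability that player $w$ beats player $j$, among $n$ players. Assumption 1 holds under strong stochastic transitivity [3], which includes the Bradley–Terry model. Take $b=\kappa=1$ and $L=0$, and suppose each pair meets a bounded number of times. By Theorem 1, with high probability the rule forecasts the win probabilities of $T$ matches with mean absolute error $\tilde O(\sqrt{n/T})$, under any adaptive matchmaking.

## 5 Related Work

The reliability function, the two feedback loops and the misbehaving ratings come from Xie and Lui [1]. They prove convergence of one worker's score under a model of her selections. We bound the average error of task-specific scores under arbitrary selections from a finite set of tasks.

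Assumption 1 defines a bi-isotonic matrix with unknown permutations. Shah *et al.* studied this structure for crowd labeling [2] and pairwise comparisons [3]. Mao *et al.* [4], Liu and Moitra [5], and Pilliat *et al.* [6], [7] developed polynomial-time estimators. These estimators address squared error, which is more demanding than absolute error, but they use full or uniformly sampled observations. Pananjady *et al.* [8] showed that, on a fixed comparison graph, estimating the whole matrix can be impossible in the worst case. This is why we measure error on the selected pairs. Recent guarantees for general graphs, such as [9], assume a known parametric function.

For arbitrary sequences of pairs, the closest work is that of Hazan, Kale and Shalev-Shwartz [10]. They obtain regret $\tilde O(\sqrt{nT})$ against permuted triangular matrices. Monotone matrices are averages of such matrices, so for unbiased ratings their method with squared loss gives mean absolute error $\tilde O((n/T)^{1/4})$. Using their learner in the swap multicalibration algorithm of Hu *et al.* [11] improves the dependence on $T$ to $T^{-1/3}$. Our view C is essentially a deterministic form of that combination. By Theorem 2, no guarantee that ignores $r$ can reach $\sqrt{n/T}$.

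Several of our tools are established. Displaying a zero of $F_t$ is defensive forecasting [12], which is closely related to deterministic calibration [13]. Perdomo [14] applied such methods to outcomes that react to the forecast. The matrix potential follows [15], [16]. The dyadic decomposition in Lemma 2 is the standard one for triangular matrices, which also underlies [10]. The lower bound uses Assouad's method. The new ingredients are the portfolio views and Lemma 3.

## 6 Conclusion

For monotone reliability and rating sensitivities within a constant factor of each other, one polynomial-time rule attains the minimum number of ratings up to logarithms, in the range of Theorem 2. Without repeated tasks, arbitrary self-selection and an unknown reliability function leave the parametric rate intact.

The guarantee is an average over submissions, and it does not cover each worker separately. We claim no optimality for squared error or for unbounded $\kappa$. The logarithmic factors and the running time are large, and we have not evaluated the rule experimentally.

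## References

[1] H. Xie and J. C. S. Lui, "Quantifying worker reliability for crowdsensing applications: Robust feedback rating and convergence," *IEEE Trans. Mobile Comput.*, doi:10.1109/TMC.2021.3072477.

[2] N. B. Shah, S. Balakrishnan, and M. J. Wainwright, "A permutation-based model for crowd labeling: Optimal estimation and robustness," *IEEE Trans. Inf. Theory*, 2021.

[3] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright, "Stochastically transitive models for pairwise comparisons: Statistical and computational issues," *IEEE Trans. Inf. Theory*, 2017.

[4] C. Mao, A. Pananjady, and M. J. Wainwright, "Towards optimal estimation of bivariate isotonic matrices with unknown permutations," arXiv:1806.09544.

[5] A. Liu and A. Moitra, "Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation," in *Proc. COLT*, 2020.

[6] E. Pilliat, A. Carpentier, and N. Verzelen, "Optimal permutation estimation in crowd-sourcing problems," arXiv:2211.04092.

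[7] E. Pilliat, A. Carpentier, and N. Verzelen, "Optimal rates for ranking a permuted isotonic matrix in polynomial time," arXiv:2310.01133.

[8] A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade, "Worst-case versus average-case design for estimation from partial pairwise comparisons," *Ann. Statist.*, 2020.

[9] Y. Yang and C. Ma, "Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs," arXiv:2610.09030.

[10] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," arXiv:1204.0136.

[11] L. Hu, H. Luo, S. Senapati, and V. Sharan, "Efficient swap multicalibration of elicitable properties," arXiv:2511.04907.

[12] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

[13] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," in *Proc. COLT*, 2004.

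[14] J. C. Perdomo, "Revisiting the predictability of performative, social events," in *Proc. ICML*, 2025.

[15] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, 2005.

[16] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

[17] G. Even, J. Naor, B. Schieber, and M. Sudan, "Approximating minimum feedback sets and multicuts in directed graphs," *Algorithmica*, 1998.

## Appendix: Proofs

### A.1 Proof of Lemma 1

We have $Y_t\ge0$ when $\Theta_t=0$, and $Y_t\le0$ when $\Theta_t=1$. So step 2 ensures $Y_tF_t(\Theta_t)\le0$. If $F_t$ is computed within $1/T$, it ensures $Y_tF_t(\Theta_t)\le1/T$.

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Since $|Y_t|\le1$, applying this with $z=Y_tx$ at each eigenvalue $x$ of $X_t$ gives $\exp(Y_tX_t-X_t^2)\preceq\mathbf I+Y_tX_t$.

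The Golden–Thompson inequality states that $\operatorname{tr}\exp(P+Q)\le\operatorname{tr}[\exp(P)\exp(Q)]$ for symmetric $P,Q$. It yields

$$\operatorname{tr}\exp(M_t)\le\big(1+Y_tF_t(\Theta_t)\big)\operatorname{tr}\exp(M_{t-1}).$$

Thus $\operatorname{tr}\exp(M_T)\le eD$, and so $M_T\preceq\ell\,\mathbf I$. ∎

### A.2 Proof of Lemma 2

*Step 1: disjoint rectangles.* First let $Z$ be the indicator of a union of rectangles $I_i\times J_i$, where the $I_i$ are pairwise disjoint and so are the $J_i$. Write $c_t(J)$ for the sum of the entries of $c_t$ in $J$.

For $\beta>0$, evaluate Lemma 1 at the vector $(\beta\mathbf 1_{I_i},\beta^{-1}\mathbf 1_{J_i})$ in the block with step size $\alpha$:

$$2\alpha\sum_{t:\,a_t\in I_i}Y_tc_t(J_i)\le\beta^2\Big(\alpha^2\sum_{t:\,a_t\in I_i}\|c_t\|_2^2+\ell|I_i|\Big)+\beta^{-2}\Big(\alpha^2\sum_tc_t(J_i)^2+\ell|J_i|\Big).$$

Sum over $i$, use $\sum_ic_t(J_i)^2\le1$, and optimize $\beta$. This gives

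$$\sum_tY_t(Zc_t)(a_t)\le\Big[\alpha^2ST+\ell(d_1T+d_2S)+\ell^2d_1d_2/\alpha^2\Big]^{1/2}.$$

Let $\alpha_*^2=\ell\sqrt{d_1d_2/(ST)}\ge1/T$. Choose the largest available $\alpha\le\alpha_*$, so that $\alpha\ge\min\{1,\alpha_*\}/2$. The bracket is then at most

$$5\ell\sqrt{d_1d_2ST}+\ell(d_1T+d_2S)+4\ell^2d_1d_2\le4\ell^2(d_1T+d_2S+d_1d_2).$$

Changing the sign of $\mathbf 1_{J_i}$ gives the same bound for $-Z$.

*Step 2: orderable matrices.* Order the rows so that the columns are non-decreasing. Then $Z=\frac12\int_{-1}^1Z_y\,dy$, where $Z_y$ equals $1$ at the entries with $Z>y$ and $-1$ elsewhere. Each column of $Z_y$ is $-1$ on a prefix and $1$ on the remaining suffix.

Pad the number of rows to a power of two by repeating the last row. Every prefix or suffix is a disjoint union of dyadic intervals, with at most one of each length. There are at most $\Lambda$ lengths, because $d_1\le n$.

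For a fixed sign and length, group the columns by the interval they use. This gives a matrix of the kind treated in Step 1. So $Z_y$ is a signed sum of at most $2\Lambda$ such matrices. Summing their bounds and averaging over $y$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Since $x\le\log_2(1+x)$ on $[0,1]$,

$$\sum_t\frac{\omega_t}{W_t}\le\sum_t\log_2\frac{W_{t+1}}{W_t}\le\Lambda.\tag{3}$$

Put $\Delta_t=|\Delta(j_t)|$, and put $\mu_{tu}=\omega_t\omega_u/W_t$ for $u<t$. For each $t$, we have $\sum_{u<t}\mu_{tu}=\omega_t-\omega_t/W_t$. Hence, summing over all pairs $u<t$,

$$\sum_{u<t}\mu_{tu}\Delta_t\ge\sum_t\omega_t\Delta_t-\Lambda.\tag{4}$$

*Step 1: a pointwise bound.* For $j,z$ on the same side of $\tau$, write

- $z\succeq j$ if $|z-\tau|\ge|j-\tau|$;
- $z\sim j$ if $\lfloor\log_2(2|z-\tau|)\rfloor=\lfloor\log_2(2|j-\tau|)\rfloor$.

Neither relation holds for points on opposite sides. Since $1\le2|j-\tau|<2n$, the relation $\sim$ has at most $\Lambda$ classes on each side.

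Unless $z\succeq j$, we have $\operatorname{sgn}(j-z)=\operatorname{sgn}(j-\tau)$. Moreover,

$$\phi(j-z)+\phi(z-\tau)=\int_\tau^j\frac{dx}{1+|x-z|}$$

always has the sign of $j-\tau$. If $z\sim j$, then $|x-z|\le2|j-\tau|$ throughout the integral. Its absolute value is then at least $|j-\tau|/(1+2|j-\tau|)\ge1/4$. Therefore

$$b_t\Delta(j_t)h_\tau(j_t,j_u)\ge b\Delta_t\big[1-2\kappa\mathbb 1\{j_u\succeq j_t\}+2\kappa\Lambda\mathbb 1\{j_u\sim j_t\}\big].\tag{5}$$

*Step 2: the gains in (5) pay for the losses.* We claim that

$$\sum_{u<t}\mu_{tu}\Delta_t\mathbb 1\{j_u\succeq j_t\}\le\Lambda\sum_{u<t}\mu_{tu}\Delta_t\mathbb 1\{j_u\sim j_t\}+\frac{\Lambda^2}2.\tag{6}$$

For a set $U$ of rounds, define

$$Q(U)\triangleq\int_0^1\Big(\sum_{t\in U}\omega_t\mathbb 1\{x\le1/W_t\}\Big)^2dx=2\sum_{\substack{u<t\\u,t\in U}}\mu_{tu}+\sum_{t\in U}\frac{\omega_t^2}{W_t}.$$

The equality holds because $W_t$ is non-decreasing.

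Fix $y\in[0,1]$ and one side of $\tau$. Let $U$ be the set of rounds with $j_t$ on that side and $\Delta_t>y$. Split $U$ into at most $\Lambda$ sets $U_i$ according to the class of $j_t$. By Cauchy–Schwarz, $Q(U)\le\Lambda\sum_iQ(U_i)$.

If $t\in U$ and $j_u\succeq j_t$, then $u\in U$, because $\Delta$ is monotone. Consequently,

$$\sum_{\substack{u<t\\t\in U}}\mu_{tu}\mathbb 1\{j_u\succeq j_t\}\le\frac{Q(U)}2\le\Lambda\sum_{\substack{u<t\\t\in U}}\mu_{tu}\mathbb 1\{j_u\sim j_t\}+\frac\Lambda2\sum_{t\in U}\frac{\omega_t}{W_t}.$$

Add these inequalities for the two sides of $\tau$, integrate over $y$, and use (3). This proves (6).

Finally, multiply (5) by $\mu_{tu}$, sum, and apply (4) and (6). The result is at least $b\sum_t\omega_t\Delta_t-b\Lambda-\kappa b\Lambda^2$, which proves the lemma. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Since $\mathrm{Err}\le1$, we may assume $T\ge n$. For the analysis only, number workers and tasks so that $\theta(w,j)$ is non-decreasing in both indices. Let $g_t=b_t(\theta_t-\Theta_t)$.

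Suppose $H_t$ is $\mathcal F_t$-measurable and $|H_t|\le\bar H$. The variables $H_t(R_t^\circ-\Theta_t-g_t)$ are martingale differences, each with conditional range of length at most $\bar H$. Forged ratings change $\sum_tY_tH_t$ by at most $\bar HL$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\sum_tg_tH_t\le\sum_tY_tH_t+\bar H\big(\sqrt{T\ln(1/\delta)}+L\big).\tag{7}$$

We prove the bound for each branch of the minimum. Which branch is smaller is not random, so (7) is needed only once.

**First branch.** Fix $K\in\mathcal G$. Let

$$\tau_{w,k}=\tfrac12+|\{j:\theta(w,j)\le k/K\}|,$$

which is non-increasing in $w$. Define

$$H_{t,k}=\sum_zp_t^{w_t,k}(z)\,h_{\tau_{w_t,k}}(j_t,z),\qquad H_t=\sum_k\lambda_k(\Theta_t)H_{t,k}.$$

Both are $\mathcal F_t$-measurable and bounded in absolute value by $\bar H=17\kappa\Lambda^2$.

*The test detects errors.* If $\lambda_k(\Theta_t)>0$, then $|\Theta_t-k/K|<1/K$. Hence

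$$g_tH_t\ge\sum_k\lambda_k(\Theta_t)\,b_t(\theta_t-k/K)H_{t,k}-\kappa b\bar H/K.$$

For each of the $m(K+1)\le2mK$ pairs $(w,k)$, apply Lemma 3 with

$$\omega_t=\lambda_k(\Theta_t)\mathbb 1\{w_t=w\},\qquad\Delta(j)=\theta(w,j)-k/K,\qquad\tau=\tau_{w,k}.$$

By convexity, $\sum_k\lambda_k(\Theta_t)|\theta_t-k/K|\ge|\theta_t-\Theta_t|$. Summing gives

$$\sum_tg_tH_t\ge bT\,\mathrm{Err}-4\kappa b\Lambda^2mK-\kappa b\bar HT/K.\tag{8}$$

*The rule passes the test.* By (1), $H_t=(Z^Ac_t^A)(j_t)+(Z^Bc_t^B)(w_t)$, where superscripts indicate views and

$$Z^A(j,z)=\operatorname{sgn}(j-z)+8\kappa\Lambda\phi(j-z),\qquad Z^B(w,(k,z))=8\kappa\Lambda\phi(z-\tau_{w,k}).$$

Both matrices have non-decreasing columns and entries in $[-\bar H,\bar H]$.

Each pair occurs at most $r$ times, so $\|p_t^{w,k}\|_2^2\le\|p_t^{w,k}\|_\infty\le r/W_t^{w,k}$. By (3),

$$\sum_t\|c_t^B\|_2^2\le\sum_{w,k}\ \sum_{t:\,w_t=w}\frac{r\lambda_k(\Theta_t)}{W_t^{w,k}}\le2mKr\Lambda.$$

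Apply Lemma 2 to $Z^A/\bar H$ with $S=T$, and to $Z^B/\bar H$ with $S=\min\{T,2mKr\Lambda\}$. Since $m\le n\le T$,

$$\sum_tY_tH_t\le C\kappa\Lambda^5\big(\sqrt{nT}+K\sqrt{mnr}\big).\tag{9}$$

Combining (7)–(9) and using $bm\le\sqrt{mnr}$, we obtain

$$\mathrm{Err}\le C\kappa^2\Lambda^5\left[\sqrt{\frac{n+\ln(1/\delta)}{b^2T}}+\frac L{bT}+\frac{K\sqrt{mnr}}{bT}+\frac1K\right].$$

Let $K_*=(b^2T^2/(mnr))^{1/4}\le T$. If $K_*<1$, the claim follows from $\mathrm{Err}\le1$. Otherwise choose $K\in\mathcal G\cap[K_*,2K_*]$. The last two terms then sum to at most $3/K_*$, as required.

**Second branch.** The matrix $Z^C(j,(k,w))=\operatorname{sgn}(\theta(w,j)-k/K)$ is orderable. Let $H_t=(Z^Cc_t^C)(j_t)$, so that $|H_t|\le1$.

If $|\theta_t-\Theta_t|>1/K$, then $H_t=\operatorname{sgn}(\theta_t-\Theta_t)$. Otherwise $|g_tH_t|\le\kappa b/K$. In both cases,

$$g_tH_t\ge b|\theta_t-\Theta_t|-2\kappa b/K.$$

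Inequality (7) and Lemma 2 with $S=T$ give

$$\mathrm{Err}\le C\kappa\Lambda^2\left[\sqrt{\frac{n+\ln(1/\delta)}{b^2T}}+\frac L{bT}+\sqrt{\frac{mK}{b^2T}}+\frac1K\right].$$

Choose $K$ as before, now with $K_*=(b^2T/m)^{1/3}$. This proves Theorem 1.

For Corollary 1, take $\delta=e^{-n}$. If $T\ge\rho^3N(\epsilon)$ with $\rho\ge1$, the bracket in Theorem 1 is at most $4\epsilon/\rho$. Let $\rho$ be a large enough multiple of $\kappa^2\Lambda^5$. ∎

### A.5 Proof of Theorem 2

Honest ratings are Bernoulli with mean $(1-b)\Theta_t+b\theta_t$. Let $\nu=\lceil(16b\epsilon)^{-2}\rceil$. We use the following two-point bound. If two laws of a score are within total variation $1/2$, and their targets differ by $2\epsilon$, then the two expected absolute errors sum to at least $\epsilon$.

**Lemma 4.** *Let $\epsilon\le b/4$. Fix a selection sequence, with no forged ratings, whose first $T_0$ rounds are partitioned into groups of at most $\nu$ rounds. Suppose $\theta_t=\bar\theta_i+\epsilon\xi_i\in[1/4,3/4]$ in group $i$, where the $\bar\theta_i$ are constants and the $\xi_i$ are independent uniform signs. Then every rule has expected total absolute error at least $\epsilon T_0/2$.*

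*Proof.* Fix a group of $g$ rounds and condition on all other signs. Let $E_+$ and $E_-$ be the expected total errors in this group under its two signs. It suffices to show that $E_++E_-\ge\epsilon g$, so assume $E_+<\epsilon g$.

Consider the transcript up to the display of the group's last score. Only $g-1$ of its ratings have conditional laws that depend on the sign. If $g=1$, the two transcript laws coincide. Let $g\ge2$.

The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Here $p-p'=2b\epsilon$, and there are two cases.

- If $\Theta_t\in[1/8,7/8]$, then $p'\in[1/8,7/8]$, and the divergence is at most $37b^2\epsilon^2$.
- Otherwise $|\Theta_t-\theta_t|\ge1/8$. Since $p'\in[b/4,1-b/4]$, the divergence is at most $22b\epsilon^2\le176b\epsilon^2|\Theta_t-\theta_t|$.

By the chain rule, the divergence of the transcript law under $+$ from that under $-$ is at most

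$$37b^2\epsilon^2(g-1)+176b\epsilon^2E_+\le125b^2\epsilon^2(g-1)<\tfrac12.$$

Here we used $\epsilon\le b/4$, $g\le2(g-1)$ and $g-1\le(16b\epsilon)^{-2}$. By Pinsker's inequality, the total variation is at most $1/2$. The two-point bound, applied to each round of the group, finishes the proof. ∎

It now suffices to treat each of the three terms $N_i$ of (2) separately, and to force expected total error at least $c\epsilon\min\{T,N_i\}$. A bound on the average over signs gives the same bound for some fixed choice of signs.

**First term.** Let $f(s,v)=(1+s-v)/2$, $s_w=1/2$ and $v_j=1/2-2\epsilon\xi_j$. Then $\theta(w,j)=1/2+\epsilon\xi_j$. Cycle through the tasks, and move cyclically to the next worker after each pass. No pair occurs more than $r$ times, since $T\le mnr$. Apply Lemma 4 with one group per task and $T_0=\min\{T,n\nu\}$.

**Second term.** For $r=1$ this term is at most the first, so assume $\epsilon\ge1/n$. Set

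$$K=\lfloor1/(4\epsilon)\rfloor,\qquad m'=\Big\lceil\min\big\{m/2,\sqrt{mnr/\nu}\big\}\Big\rceil,\qquad n'=m'+K-1.$$

Then $K\ge1/(8\epsilon)$, $m'\le m$ and $n'\le n$. Divide the workers as evenly as possible into $m'$ classes of increasing skill, and the tasks into $n'$ classes of increasing difficulty. For worker class $i$ and task class $i+d$, set

$$\theta=\begin{cases}3/4,&d<0,\\ 3/4-(2d+1)\epsilon+\epsilon\xi_{i,d},&0\le d<K,\\ 1/4,&d\ge K.\end{cases}$$

All entries lie in $[1/4,3/4]$, and an entry with larger $d$ never exceeds one with smaller $d$. So Assumption 1 holds for every choice of signs.

Make one group for each of the $m'K$ pairs $(i,d)$ with $0\le d<K$. Each contains at least $mn/(4m'n')$ worker–task pairs. Subject to the limits $\nu$ per group and $r$ per pair, the groups can hold

$$T_1\ge\min\{m'K\nu,\ mnrK/(4n')\}$$

rounds. The first quantity is at least $K\min\{m\nu/2,\sqrt{mnr\nu}\}$. If $m'\le K$, the second is at least $mnr/8$. Otherwise $m'\ge2$, so $n'\le2m'\le4\sqrt{mnr/\nu}$, and the second is at least $K\sqrt{mnr\nu}/16$. Thus

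$$T_1\ge c\min\left\{\frac m{b^2\epsilon^3},\ \frac{\sqrt{mnr}}{b\epsilon^2},\ mnr\right\}.$$

Schedule $T_0=\min\{T,T_1\}$ of these rounds first. Fill the remaining rounds with any pairs that are below their limit. Since $T\le mnr$, this is possible, and Lemma 4 gives the required bound.

**Third term.** Assume $L\ge1$. Use the linear function and the schedule of the first construction, with either $\theta\equiv1/2+\epsilon$ or $\theta\equiv1/2-\epsilon$. Let $T_0=\min\{T,\lfloor L/(4b\epsilon)\rfloor\}$.

While its budget lasts, the attacker converts each honest rating into a Bernoulli rating with mean $(1-b)\Theta_t+b/2$. Under the maximal coupling, this requires a change with probability $b\epsilon$ per round. By Markov's inequality, the budget covers the first $T_0$ rounds with probability at least $3/4$.

Over these rounds, both transcript laws are therefore within total variation $1/4$ of the law for $\theta\equiv1/2$, and hence within $1/2$ of each other. By the two-point bound, one of the two instances has expected total error at least $\epsilon T_0/2\ge c\epsilon\min\{T,L/(b\epsilon)\}$. ∎

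### A.6 Proof of Corollary 2

Define $\widehat{\mathrm{Loss}}$ by replacing each $\theta_t$ with $\Theta_t$ in the definition of $\mathrm{Loss}$. Each unordered pair of rounds contributes at most once, so $|\widehat{\mathrm{Loss}}(\pi)-\mathrm{Loss}(\pi)|\le\mathrm{Err}$ for every $\pi$. A ranking by true skill has zero loss. Hence $\min_\pi\widehat{\mathrm{Loss}}(\pi)\le\mathrm{Err}$.

Minimizing $\widehat{\mathrm{Loss}}$ is a minimum feedback arc set problem on the workers, with known nonnegative weights. On $k$ vertices, this problem has a polynomial-time $O(\log k\log\log k)$-approximation [17]. The resulting ranking satisfies $\widehat{\mathrm{Loss}}(\hat\pi)\le C\Lambda^2\,\mathrm{Err}$. Its true loss is larger by at most $\mathrm{Err}$. ∎
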